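# Individual Fairness Bounds Target Risk, and the Proof Is Short

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Petersen, Yurochkin and Sun showed that a regularizer enforcing individual fairness controls the target risk of a model under covariate shift. Their proof constructs an extrapolation map, shows that it is Lipschitz, and splits the target risk into five terms. We give a proof that needs none of these steps: we bound the regularizer at one explicit point from below and from above, and compare the two bounds. The argument gives the optimal constants. It therefore recovers the published constants wherever they are valid, and corrects them for losses of very small curvature, where they can fail. We also prove the inductive and domain generalization versions in a few lines each.

## 1 Introduction

Individual fairness (IF) asks a model to give close outputs to comparable people [2]. It is often enforced by a smoothness penalty, such as a graph Laplacian [3]. Mukherjee *et al.* [1] observed that such a penalty also transfers accuracy from a labeled source domain to an unlabeled target domain. Their main theorem [1, §2.1] bounds the target risk by the source risk, the penalty of the model, and the penalty of the regression function. Its proof passes through the map that extends source outputs to the target with the least penalty. This raises two questions:

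1. Can the bound be proved without this map?
2. Which constants do the hypotheses allow?

To see why the map is unnecessary, form a hybrid vector that copies the model on the source inputs and the regression function on the target inputs. The hybrid differs from the regression function only by the source error, so by smoothness its penalty is small. It differs from the model only on the target, where the penalty is strongly convex. A nonnegative strongly convex function cannot be small at two distant points, so the target error is small. Moving the hybrid along the target error makes this argument lossless.

This paper makes three contributions:

1. We prove the main theorem of [1] by comparing two inequalities, with no auxiliary lemmas (Theorem 2.3).
2. We show that this proof yields every valid pair of constants (Proposition 2.4). In particular, the coefficient of the source risk can be linear in the condition number of the regularizer, whereas in [1] it is quadratic.
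3. We give short proofs of the companion theorems of [1] (Theorems 2.6, 2.7 and 3.1).

Two points in the printed statement need care. Its hypothesis on the loss cannot be satisfied if read literally, so we work under a weaker hypothesis that covers the intended losses. One of its constants also omits a factor, and is invalid for some of those losses. Appendix B explains both points.

## 2 Bounding Target Risk without an Extrapolation Map

We follow the setup of [1]. There are $n_s$ labeled source samples $(x_{s,i},y_{s,i})$ and $n_t$ unlabeled target inputs $x_{t,i}$. Both domains have the same regression function $f_0$, which need not belong to the model class $\mathcal F$. Put $n=n_s+n_t$ and $\rho_n=n_s/n_t$.

We split a vector $z\in\mathbb R^n$ into source and target blocks, $z=(z_s,z_t)$, and write $f(X)\in\mathbb R^n$ for the outputs of $f$ on all inputs. Given a loss $\mathcal L$, a regularizer $\mathcal R_n$ and $\lambda>0$, the estimator is

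$$
\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \frac1{n_s}\sum_{i=1}^{n_s}\mathcal L\big(y_{s,i},f(x_{s,i})\big)+\lambda\mathcal R_n(f(X)).
$$

### 2.1 The Transductive Setting

Here the risks are measured on the observed inputs:

$$
\mathcal E_e(f)=\frac1{n_e}\sum_{i=1}^{n_e}\mathcal L\big(f(x_{e,i}),f_0(x_{e,i})\big),\qquad e\in\{s,t\}.
$$

**Assumption 2.1.** The regularizer $\mathcal R_n:\mathbb R^n\to[0,\infty)$ is $\frac{\mu_{\mathcal R}}{n_t}$-strongly convex in the target block and $\frac{L_{\mathcal R}}n$-smooth, where $\mu_{\mathcal R},L_{\mathcal R}>0$. That is, with

$$
a=\frac{\mu_{\mathcal R}}{2n_t},\qquad \kappa=\frac{L_{\mathcal R}/n}{\mu_{\mathcal R}/n_t},
$$

every $z\in\mathbb R^n$ satisfies

$$
\mathcal R_n(z+h)\ \ge\ \mathcal R_n(z)+\langle\nabla\mathcal R_n(z),h\rangle+a\|h\|^2\qquad\text{whenever }h_s=0,\tag{1}
$$

$$
\mathcal R_n(z+h)\ \le\ \mathcal R_n(z)+\langle\nabla\mathcal R_n(z),h\rangle+\kappa a\|h\|^2\qquad\text{for all }h.\tag{2}
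$$

These are the two inequalities assumed in [1], and together they force $\kappa\ge1$. Nonnegativity is also used there [1, Appendix B.1]. Joint convexity is not assumed.

**Assumption 2.2.** There are constants $0<\mu_{\mathcal L}\le L_{\mathcal L}$ such that, for all $y,y'\in\mathbb R$,

$$
\frac{\mu_{\mathcal L}}2(y-y')^2\ \le\ \mathcal L(y,y')\ \le\ \frac{L_{\mathcal L}}2(y-y')^2 .
$$

In [1] the loss is nonnegative, zero on the diagonal, $\mu_{\mathcal L}$-strongly convex and $L_{\mathcal L}$-smooth. Expanding at the minimizer $(y',y')$, where the loss and its gradient vanish, gives Assumption 2.2 with the same constants. The remaining hypothesis of [1], that $\mathcal R_n(f_0(X))\le\delta$, makes the bound small but is not needed to prove it.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Given $\alpha,\beta>0$, define*

$$
p=\frac{L_{\mathcal L}}{\mu_{\mathcal R}\,\alpha\lambda},\qquad q=\frac{L_{\mathcal L}}{\mu_{\mathcal R}\,\beta},\qquad r=\frac{\rho_nL_{\mathcal L}}{\mu_{\mathcal L}\,\alpha},
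$$

*and suppose that*

$$
p+q+(\kappa-1)r\le1.\tag{3}
$$

*Then every function $f$, and in particular $\hat f$, satisfies*

$$
\mathcal E_t(f)\ \le\ \alpha\big[\mathcal E_s(f)+\lambda\mathcal R_n(f(X))\big]+\beta\,\mathcal R_n(f_0(X)).\tag{4}
$$

*(b) If $\gamma>0$ and $4\gamma+9L_{\mathcal L}\ge2$, then (3) holds for*

$$
\alpha=\max\left\{\frac{L_{\mathcal L}L_{\mathcal R}^2(\gamma+3L_{\mathcal L})}{2\mu_{\mathcal R}^2\mu_{\mathcal L}}\rho_n,\ \frac{2+L_{\mathcal L}}{\lambda\mu_{\mathcal R}}(1+\rho_n)\right\},\qquad
\beta=\frac{2+L_{\mathcal L}+L_{\mathcal L}^2}{\mu_{\mathcal R}}(1+\rho_n).\tag{5}
$$

The theorem printed in [1] is (4) for $\hat f$, with the constants (5) and $\gamma=\mu_{\mathcal L}$. Restoring the factor omitted in its proof gives $\gamma=2$ (Appendix B). Part (b) covers $\gamma=2$ without restriction. It covers the printed value whenever $4\mu_{\mathcal L}+9L_{\mathcal L}\ge2$, which includes the losses $(y-y')^2$ and $\frac12(y-y')^2$. For the remaining parameters, part (a) gives the printed bound whenever that bound is true, because (3) is also necessary.

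**Proposition 2.4.** *Fix $n_s,n_t,\lambda$, the constants in Assumptions 2.1 and 2.2, and $\delta>0$. If $\alpha,\beta>0$ violate (3), then (4) fails for $\hat f$ in some problem that satisfies both assumptions and has $\mathcal R_n(f_0(X))\le\delta$.*

The example is in Appendix A.1. It plays no role in the proof of Theorem 2.3.

**Example: graph Laplacian.** Let $\mathcal R_n(z)=n^{-2}z^\top\mathbf Lz$, where $\mathbf L$ is the Laplacian of a connected similarity graph on all the inputs. Its target block $\mathbf L_{tt}$ is positive definite, so Assumption 2.1 holds with $\kappa=\lambda_{\max}(\mathbf L)/\lambda_{\min}(\mathbf L_{tt})$. For this regularizer, as for any other, making each term of (3) at most $1/3$ gives

$$
\alpha=3L_{\mathcal L}\max\left\{\frac{\kappa\rho_n}{\mu_{\mathcal L}},\ \frac1{\lambda\mu_{\mathcal R}}\right\},\qquad\beta=\frac{3L_{\mathcal L}}{\mu_{\mathcal R}}.
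$$

**Proof of Theorem 2.3.** (a) Write $R=\mathcal R_n$, $u=f(X)$, $v=f_0(X)$ and $d=u-v$. It suffices to show that

$$
a\|d_t\|^2\ \le\ \frac{R(u)}p+\frac{R(v)}q+\frac ar\|d_s\|^2.\tag{6}
$$

Indeed, multiplying (6) by $L_{\mathcal L}/\mu_{\mathcal R}$ gives

$$
\frac{L_{\mathcal L}}{2n_t}\|d_t\|^2\le\alpha\lambda R(u)+\beta R(v)+\alpha\,\frac{\mu_{\mathcal L}}{2n_s}\|d_s\|^2,
$$

and Assumption 2.2 turns this into (4).

Increasing $p$ only strengthens (6), so we may assume equality in (3). Put

$$
w=(u_s,\ v_t-rd_t),\qquad c=q+\kappa r,\qquad\text{so that}\quad p+c=1+r.
$$

*Lower bound on $R(w)$.* Let $k=(0,d_t)$ and $z=u-pk$. Then $u=z+pk$ and $w=z-ck$. Apply (1) at $z$ with the increments $pk$ and $-ck$, divide by $p$ and $c$ respectively, and add. The gradient terms cancel and $R(z)\ge0$, so

$$
a(1+r)\|d_t\|^2\ \le\ \frac{R(u)}p+\frac{R(w)}c.\tag{7}
$$

*Upper bound on $R(w)$.* Let $h=w-v=(d_s,-rd_t)$. Apply (2) at $v$ with the increments $h$ and $-\frac q{\kappa r}h$, multiply by $q$ and $\kappa r$ respectively, and add. The gradient terms cancel and $R(v-\frac q{\kappa r}h)\ge0$, so $qR(w)\le cR(v)+\frac{aqc}r\|h\|^2$. That is,

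$$
\frac{R(w)}c\ \le\ \frac{R(v)}q+\frac ar\|d_s\|^2+ar\|d_t\|^2.\tag{8}
$$

Substituting (8) into (7) gives (6).

(b) Write $\ell=L_{\mathcal L}$. We have $4(2+\ell+\ell^2)=(2+\ell)(2+3\ell)+(\ell-2)^2$ and $\kappa-1\le\kappa^2/4\le L_{\mathcal R}^2/(4\mu_{\mathcal R}^2)$. Hence the constants (5) give

$$
p\le\frac\ell{2+\ell},\qquad
q\le\frac\ell{2+\ell+\ell^2}\le\frac2{2+\ell}-\frac2{2+3\ell},\qquad
(\kappa-1)r\le\frac1{2(\gamma+3\ell)}\le\frac2{2+3\ell}.
$$

The three right-hand sides sum to $1$. ∎

### 2.2 The Inductive Setting

We next measure risk on fresh inputs. Let $P$ and $Q$ be the source and target input distributions, with $L^2$ norms $\|\cdot\|_P$ and $\|\cdot\|_Q$. Put $\mathcal E_P(f)=\mathbb E_P\,\mathcal L(f(x),f_0(x))$, and define $\mathcal E_Q$ likewise. The regularizer is now a functional $\mathcal R:V\times V\to[0,\infty)$, where $V$ is a linear space of functions that are square integrable under both $P$ and $Q$, and $V$ contains $\mathcal F$ and $f_0$. We write $\partial_2\mathcal R((f,g);h)$ for the Gateaux derivative in the second argument along $h$.

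**Assumption 2.5.** There are $\mu_{\mathcal R},L_{\mathcal R}>0$ such that, for all $f,f',g,h\in V$,

$$
\mathcal R(f,g+h)\ge\mathcal R(f,g)+\partial_2\mathcal R((f,g);h)+\frac{\mu_{\mathcal R}}2\|h\|_Q^2,
$$

$$
\big|\partial_2\mathcal R((f,g);h)-\partial_2\mathcal R((f',g);h)\big|\le L_{\mathcal R}\|f-f'\|_P\|h\|_Q.
$$

This is the hypothesis of [1, §2.2]. It replaces (2) by a condition on the derivative, and the point to examine becomes the midpoint of $f$ and $f_0$.

**Theorem 2.6.** *Under Assumptions 2.2 and 2.5, every $f\in V$ satisfies*

$$
\mathcal E_Q(f)\ \le\ \frac{4L_{\mathcal L}L_{\mathcal R}^2}{\mu_{\mathcal L}\mu_{\mathcal R}^2}\,\mathcal E_P(f)+\frac{4L_{\mathcal L}}{\mu_{\mathcal R}}\big[\mathcal R(f,f)+\mathcal R(f_0,f_0)\big].
$$

The proof is in Appendix A.2. Applied to the population minimizer, it gives the inductive bound of [1],

$$
\mathcal E_Q(f)\le C_1\big[\mathcal E_P(f)+\lambda\mathcal R(f,f)\big]+C_2\mathcal R(f_0,f_0),
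$$

with $C_2=4L_{\mathcal L}/\mu_{\mathcal R}$ and $C_1=C_2\max\{L_{\mathcal R}^2/(\mu_{\mathcal L}\mu_{\mathcal R}),\,1/\lambda\}$.

We close the subsection by relating these arguments to earlier work. The form of the bounds is due to Mukherjee *et al.* [1], and theirs is the only earlier proof we know; the follow-up of Djiberou Mahamadou *et al.* [9] is empirical. Our proof of Theorem 2.3 differs from theirs in two ways:

1. They introduce $y_t^*(z_s)=\arg\min_{z_t}\mathcal R_n(z_s,z_t)$, bound the distance to it, and prove that it is Lipschitz by comparing optimality conditions (see Mairal [4, Lemma B.6] for a lemma of this type). We use no minimizer of $\mathcal R_n$ and estimate no gradient.
2. They expand the loss twice around extrapolated outputs, bound its partial derivatives, and estimate five terms. We use the loss only to pass between risks and squared distances.

Our ingredients are classical. Inequality (7) is the chord form of strong convexity [5, §2.1] with a nonnegative term dropped. Inequality (8) is a weighted form of the fact that a nonnegative smooth function has a Lipschitz square root. That fact is associated with Glaeser [6], and is familiar in learning theory as the self-bounding property used by Srebro *et al.* [7]. Obtaining tight bounds from weighted sums of defining inequalities is standard in performance estimation [8]. What we add is the comparison point $w$.

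### 2.3 Extension to Domain Generalization

When no target inputs are available, [1, §2.3] uses an adversarial regularizer. Let $\mathcal T_\epsilon$ be the set of measurable maps $T$ with $\mathbb E_P\|x-T(x)\|\le\epsilon$, and define

$$
\mathcal Q_\epsilon=\{T_\#P:T\in\mathcal T_\epsilon\},\qquad\mathcal R(f,g)=\sup_{T\in\mathcal T_\epsilon}\|f-g\circ T\|_P^2.
$$

**Theorem 2.7.** *Every measurable $f$ satisfies*

$$
\sup_{Q\in\mathcal Q_\epsilon}\|f-f_0\|_Q^2\ \le\ 3\big[\mathcal R(f,f)+\mathcal R(f_0,f_0)+\|f-f_0\|_P^2\big].
$$

In [1] this bound is obtained with constant $4$, using an extrapolation operator for each $T$. The triangle inequality suffices (Appendix A.3).

## 3 From Representation Alignment to Individual Fairness

For completeness, we include the converse direction of [1, §3]. The two domains are the two protected groups, and the covariates follow the factor model

$$
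X_S\overset{d}{=}AU+b+\varepsilon,\qquad X_T\overset{d}{=}AU+\varepsilon.
$$

Here $U$ holds the relevant attributes, $\varepsilon$ is noise, and the fixed vector $b$ is the protected direction.

**Theorem 3.1.** *If a linear map $\Phi$ satisfies $\Phi X_S\overset d=\Phi X_T$, then $\Phi b=0$.*

The proof in [1], by characteristic functions, is already short. One can also compare medians (Appendix A.4).

## 4 Conclusion

The main bound of Mukherjee *et al.* follows from two estimates of the regularizer at one explicit point, and condition (3) describes exactly which constants are valid. Our optimality statement is a worst case over regularizers, losses and model classes. It does not rule out better constants for a particular graph or a particular model class, and we do not claim that the constants in Theorem 2.6 are optimal.

## A Remaining Proofs

### A.1 Proof of Proposition 2.4

Let $\eta=\sqrt{\kappa-1}$ and $\sigma=p+q+\eta^2r>1$. Define

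$$
\mathcal R_n(z)=a\Big[(\eta z_{s,1}+z_{t,1})^2+\sum_{j=2}^{n_t}z_{t,j}^2\Big],\qquad
\mathcal L(y,y')=\begin{cases}\frac{L_{\mathcal L}}2(y-y')^2,&y\ge y',\\[2pt]\frac{\mu_{\mathcal L}}2(y-y')^2,&y<y'.\end{cases}
$$

Assumption 2.2 is immediate. The quadratic form $\mathcal R_n(h)$ equals $a\|h\|^2$ when $h_s=0$, and is at most $\kappa a\|h\|^2$ in general by Cauchy–Schwarz. So Assumption 2.1 holds.

Take distinct inputs, let $e_1$ denote the first basis vector of either block, and for $\tau>0$ set

$$
f_0(X)=\tau\,(0,\,-qe_1),\qquad f(X)=\tau\,\big(-\eta re_1,\ (p+\eta^2r)e_1\big),\qquad\mathcal F=\{f\}.
$$

Then $\hat f=f$. With $K=L_{\mathcal L}\tau^2/(2n_t)$, substitution gives

$$
\mathcal E_t(f)=K\sigma^2,\quad\alpha\mathcal E_s(f)=K\eta^2r,\quad\alpha\lambda\mathcal R_n(f(X))=Kp,\quad\beta\mathcal R_n(f_0(X))=Kq.
$$

Thus (4) would say $\sigma^2\le\sigma$, which is false. Taking $\tau$ small ensures $\mathcal R_n(f_0(X))\le\delta$. ∎

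### A.2 Proof of Theorem 2.6

Let $d=f-f_0$ and $m=(f+f_0)/2$. Strong convexity at $m$ and $\mathcal R\ge0$ give

$$
\mathcal R(f,f)\ge\tfrac12\partial_2\mathcal R((f,m);d)+\tfrac{\mu_{\mathcal R}}8\|d\|_Q^2,\qquad
\mathcal R(f_0,f_0)\ge-\tfrac12\partial_2\mathcal R((f_0,m);d)+\tfrac{\mu_{\mathcal R}}8\|d\|_Q^2.
$$

Add these, then use the second part of Assumption 2.5 and the AM–GM inequality:

$$
\mathcal R(f,f)+\mathcal R(f_0,f_0)\ \ge\ \frac{\mu_{\mathcal R}}4\|d\|_Q^2-\frac{L_{\mathcal R}}2\|d\|_P\|d\|_Q\ \ge\ \frac{\mu_{\mathcal R}}8\|d\|_Q^2-\frac{L_{\mathcal R}^2}{2\mu_{\mathcal R}}\|d\|_P^2.
$$

Multiply by $4L_{\mathcal L}/\mu_{\mathcal R}$. The claim follows because Assumption 2.2 gives $\mathcal E_Q(f)\le\frac{L_{\mathcal L}}2\|d\|_Q^2$ and $\|d\|_P^2\le\frac2{\mu_{\mathcal L}}\mathcal E_P(f)$. ∎

### A.3 Proof of Theorem 2.7

If $Q=T_\#P$ with $T\in\mathcal T_\epsilon$, then

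$$
\|f-f_0\|_Q=\|f\circ T-f_0\circ T\|_P\le\|f\circ T-f\|_P+\|f-f_0\|_P+\|f_0-f_0\circ T\|_P.
$$

The first and last terms are at most $\mathcal R(f,f)^{1/2}$ and $\mathcal R(f_0,f_0)^{1/2}$. Square, and use $(x+y+z)^2\le3(x^2+y^2+z^2)$. ∎

### A.4 Proof of Theorem 3.1

Let $W=\langle\Phi b,\Phi X_T\rangle$. By hypothesis, $W$ and $W+\|\Phi b\|^2$ have the same law. Their smallest medians are finite and differ by $\|\Phi b\|^2$, so $\Phi b=0$. ∎

## B The Printed Statement of the Main Theorem

**The hypothesis on the loss.** In [1], strong convexity of $\mathcal L$ is displayed jointly in both arguments. A nonnegative loss that vanishes on the diagonal cannot have this property: expanding at $(0,0)$ and evaluating at $(1,1)$ would give $0\ge\mu_{\mathcal L}$. The proof in [1] uses strong convexity only in the first argument, and its proof sketch treats the quadratic loss, so we take this to be the intended meaning. Under this reading Assumption 2.2 still follows, by the same expansion at $(y',y')$.

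If the smoothness of $\mathcal L$ is kept in its joint form, expanding at $(\frac{y+y'}2,\frac{y+y'}2)$ gives Assumption 2.2 with $L_{\mathcal L}/2$ in place of $L_{\mathcal L}$. Theorem 2.3(a) with this smaller constant is again optimal, because the loss of Appendix A.1 built with $L_{\mathcal L}/2$ is jointly $L_{\mathcal L}$-smooth and $\mu_{\mathcal L}$-strongly convex in each argument.

**The omitted factor.** The last step in the estimate of the term $T_1$ in [1, Appendix A.1] replaces the squared source error by the summed source loss without the factor $2/\mu_{\mathcal L}$. Restoring it changes $\mu_{\mathcal L}+3L_{\mathcal L}$ to $2+3L_{\mathcal L}$, which is (5) with $\gamma=2$.

Some correction is necessary, even for a quadratic loss and a graph with one edge. Take $n_s=n_t=1$, $\lambda=10$ and $\theta=1/200$, and set

$$
\mathcal R_n(z)=\tfrac12(z_s-z_t)^2,\qquad\mathcal L(y,y')=\tfrac\theta2(y-y')^2.
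$$

The constants $\mu_{\mathcal R}=1$, $L_{\mathcal R}=4$, $\mu_{\mathcal L}=\theta$ and $L_{\mathcal L}=2\theta$ are valid under either reading of smoothness. The printed coefficient is then

$$
\alpha=\max\{112\theta,\ (4+4\theta)/10\}=0.56.
$$

Let $f_0\equiv0$, and let $\mathcal F$ consist of the constant function $1$. Both penalties vanish and $\mathcal E_t(\hat f)=\mathcal E_s(\hat f)>0$, so the printed bound would require $\alpha\ge1$.
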